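\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newtheorem{assumption}{Assumption}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\cq{\mathcal{Q}}
\newcommand\cu{\mathcal{U}}
\newcommand\cy{\mathcal{Y}}
\newcommand\cf{\mathcal{F}}
\newcommand\co{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\begin{document}
\title{The Exact Power of an Eavesdropping Deceiver against Nash Seeking with Small Random Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Power of an Eavesdropping Deceiver}
\institute{}
\maketitle

\begin{abstract}
Work on deception in model-free Nash equilibrium seeking (NES) has analyzed prescribed attacks by a player who is given the victim's exploration signal, or a signal correlated with it. We determine what \emph{all} causal attacks can achieve when the deceiver has only delayed linear measurements of the victims' actions in white noise. The victims run extremum seeking with private, bounded, exponentially mixing probes, in a smooth game with bounded actions. For small probe amplitude $a$ and adaptation gain at most $a^4$, the attainable trajectories and costs over finite learning horizons agree, to within $\co(a\log(1/a))$ in expectation, with those of an explicit control system. Probes, noise and delay enter this system through a single \emph{leakage matrix}, which does not depend on $a$. Shrinking the probes therefore does not remove deception. In the limit system of the oligopoly, every attack acts as a time-varying deceptive gain confined to an ellipsoid. Under positivity and interiority conditions, this yields the exact threshold for price runaway, and the deceiver's optimal profit to first order in the leakage. Finally, we consider arbitrary payoff-based algorithms for one victim with a strongly convex cost, noisy cost measurements and bounded speed. The optimal worst-case regret against an eavesdropper without delay is of order $T^{2/3}$, whereas any positive delay permits $\co(\sqrt T)$.

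\keywords{Nash equilibrium seeking \and Deception \and Oligopoly \and Fundamental limits.}
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Agents in markets and engineered networks often have to optimize costs for which they have no model. Extremum seeking lets them do so: each agent perturbs its action with a small probe and correlates the probe with the measured cost. With sinusoidal \cite{frihauf} or random \cite{liu} probes, this procedure approaches a Nash equilibrium in a wide class of games. It also exposes the agent to manipulation. Tang et al.\ \cite{tang24} showed that a player who adds a multiple $\delta$ of a rival's sinusoid to its own action biases the rival's gradient estimate and moves the equilibrium. Tang, Krstic and Poveda \cite{source} developed this mechanism for $N$-firm oligopolies, where the victim misjudges the appeal of competing products. They estimated the set of stabilizing gains $\delta$, and identified the computation of the attainable payoffs as a main difficulty.

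The natural defense is a secret random probe. Deception survives if the attacker measures that probe exactly and in real time \cite{stochastic}, and that paper asks how such information could be obtained. The closest work to ours is \cite{bandit}. It shows, in discrete time, that a leaked signal with a prescribed cross-covariance with the probe is enough. It also proposes delays and random sign changes as countermeasures, leaving their full study open. Related biases arise from correlated price experiments \cite{light} and from denial-of-service attacks synchronized with the probe \cite{dos}.

These papers analyze particular attacks or given correlations. A security guarantee needs a converse, which bounds what any attack can do with the information that the game itself reveals. A firm, for example, sees its own noisy sales, and these respond to its rivals' probes. A probe of amplitude $a$ has a signal-to-noise ratio of order $a^2$ in such data, so one might expect small secret probes to be safe. We show that in general they are not, and we determine how unsafe they are.

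\subsection{Our Contributions}
We let the deceiver use any nonlinear, randomized, history-dependent strategy based on delayed linear measurements in white noise. Our main result, Theorem~\ref{thm:limit}, identifies the outcomes it can produce against mixing probes, in the limit of small amplitude and gain. The description is exact in both directions: every attack is close to a controlled trajectory of one limit system, and every such trajectory is approximately produced by an attack. No convexity or monotonicity of the game is needed. As a consequence, a probe of bandwidth $\omega$ can have zero leakage against delay $d$ if $\omega d>\pi$, and cannot if $\omega d<\pi$.

For the limit system of the oligopoly, we show that the deceptive dynamics of \cite{source}, with a time-varying gain, account for every attack. When victims have positive sales at marginal cost, Theorem~\ref{thm:stab} decides whether the deceiver can push their prices to an arbitrarily high cap. When the Stackelberg price is interior and the cap is high, Theorem~\ref{thm:value} gives the first-order gain over the Stackelberg profit, the usual benchmark against learners \cite{deng}.

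Theorem~\ref{thm:regret} asks whether a different algorithm could avoid the problem. For one victim with a strongly convex cost, bounded speed and noisy measurements of its cost only, the optimal regret against an undelayed eavesdropper is of order $T^{2/3}$. This exceeds the rate $\sqrt T$, up to logarithms, of smooth strongly convex bandit problems without eavesdropping \cite{hazan}. The lower bound holds in a duopoly whose only unknown parameter is the appeal of the deceiver's product.

\section{System Model and Oligopoly Formulation}
\subsection{NES with Private Random Probes}
Players $i\in[N]=\{1,\dots,N\}$ are the victims, with joint action $x\in\R^N$. Player $0$ is the deceiver. Its action $y$ lies in a compact subset $\cy$ of a Euclidean space, so it may represent a coalition that pools its information. The costs $J_0,\dots,J_N$ and their first two derivatives in $x$ are continuous on $\R^N\times\cy$. We write $\nabla_i$ for $\partial/\partial x_i$.

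The victims use the stochastic NES dynamics of \cite{liu},
\begin{equation}\label{nes}
x_i=u_i+a\eta_i(t),\qquad
\dot u_i=-\frac{\varepsilon k_i}{a}\,\nu_i(t)J_i(x,y),\qquad
\nu_i:=\frac{\eta_i}{\E\eta_i^2},
\end{equation}
where $a,\varepsilon,k_i>0$. Put $K=\diag(k_1,\dots,k_N)$. The probes may have different variances, which allows different amplitudes.

The state $u$ is kept in a compact box $\cu$ by stopping any coordinate that would leave it. Formally, $u$ is the image under the Skorokhod map of $u(0)$ plus the integral of the right-hand side. In each coordinate this map is $2$-Lipschitz for the supremum norm \cite{kruk}. We call such an equation \emph{projected}.

\begin{assumption}\label{as:mix}
The probes $\eta_i$ are independent, stationary, bounded and right-continuous, with zero mean and positive variance. There are $C_0,\beta_0>0$ such that
\[
\E\big|\E[X\mid \eta(r),\,r\le s]-\E X\big|\le C_0e^{-\beta_0t}
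\]
for all $s$, all $t\ge0$, and all functions $X$ of $(\eta(r))_{r\ge s+t}$ with $|X|\le1$.
\end{assumption}
This is exponential strong mixing. It covers the probes of \cite{liu,stochastic} that are bounded continuous odd functions of stationary Ornstein--Uhlenbeck processes. It excludes pure sinusoids. The autocorrelations $\rho_i(t)=\E[\nu_i(t)\eta_i(0)]$ are continuous and decay exponentially.

In the \emph{oligopoly} of \cite{frihauf,source}, the actions are prices, $x_0=y$, and for $i=0,\dots,N$,
\begin{equation}\label{market}
J_i=-(x_i-m_i)s_i,\qquad
s_i=\frac{R_\|}{R_i}\Big(S_d+\sum_{j\ne i}\frac{x_j-x_i}{R_j}\Big),\qquad
\frac1{R_\|}=\sum_{j=0}^N\frac1{R_j}.
\end{equation}
Here $s_i$ denotes sales, $m_i$ the marginal cost, $S_d$ total demand, and $R_i>0$ the consumers' resistance to product $i$.

\subsection{Deception by Eavesdropping}
The deceiver's measurement is
\begin{equation}\label{obs}
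dZ(t)=Hx(t)\,dt+dB(t),\qquad Z(0)=0,
\end{equation}
where $H$ is a matrix with columns $H_1,\dots,H_N$ and $B$ is a standard Brownian motion. The measurement arrives after a delay $d\ge0$. For example, a firm that sees its own sales in white noise of standard deviation $\sigma$, and subtracts the known terms, has $H_i=R_\|/(\sigma R_0R_i)$.

For randomization, the deceiver has independent pairs $\xi_n=(\xi_n',\xi_n'')$, $n\ge0$, with $\xi'_n\sim\mathcal N(0,I_N)$ independent of $\xi_n''\sim\mathrm{Unif}[0,1]$.

\begin{definition}
An attack is a jointly measurable rule that selects $y(t)\in\cy$ as a function of $t$, of $(Z(r))_{0\le r\le t-d}$, and of $(\xi_n)_{n\le t}$.
\end{definition}
The rule may be designed with full knowledge of the game, the initial state and the law of the probes. It has no direct access to their realizations.

The closed loop is understood as a weak solution. Start with independent $\eta$, $\xi$ and a Brownian motion $Z$, solve \eqref{nes} pathwise, and add the bounded drift $Hx$ to $Z$ by Girsanov's theorem \cite{liptser}. Under the resulting measure $\mathbb P$, the processes $B$, $\eta$ and $\xi$ are independent. Let $\cf_t$ be the history of $(\eta,Z,\xi)$ up to time $t$, and write $\E_t=\E[\,\cdot\mid\cf_t]$.

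Learning takes place in the slow time $\tau=\varepsilon t$. The \emph{outcome} of an attack records the state and all accumulated costs:
\[
\zeta(\tau)=\Big(u(\tau/\varepsilon),\ \Big(\varepsilon\int_0^{\tau/\varepsilon}J_i(x(t),y(t))\,dt\Big)_{i=0}^N\Big).
\]

\section{Main Results}
\subsection{The Outcomes of All Attacks}
\begin{definition}
Let $\psi(r)=\diag(\rho_1(r),\dots,\rho_N(r))H^\top$. The leakage matrix is
\begin{equation}\label{leak}
\Sigma=\int_d^\infty\psi(r)\psi(r)^\top dr,\qquad\text{that is,}\quad
\Sigma_{ij}=H_i^\top H_j\int_d^\infty\rho_i(r)\rho_j(r)\,dr .
\end{equation}
Let $\mathcal M$ be the set of laws of pairs $(G,Y)\in\R^N\times\cy$ with $G\sim\mathcal N(0,\Sigma)$. A plan is a measurable map $\tau\mapsto\mu_\tau\in\mathcal M$.
\end{definition}
For $\mu\in\mathcal M$ define
\begin{equation}\label{field}
F_i(u,\mu)=\E_\mu\big[\nabla_iJ_i(u,Y)+G_iJ_i(u,Y)\big],\qquad
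\bar J_i(u,\mu)=\E_\mu J_i(u,Y).
\end{equation}
These functions are bounded and Lipschitz in $u\in\cu$, uniformly in $\mu$. The \emph{limit system} is the projected equation
\begin{equation}\label{limit}
\frac{d\bar u}{d\tau}=-KF(\bar u,\mu_\tau),\qquad \bar u(0)=u(0).
\end{equation}
The outcome of a plan is $\zeta^\mu(\tau)=\big(\bar u(\tau),\int_0^\tau\bar J(\bar u(\tau'),\mu_{\tau'})\,d\tau'\big)$.

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{as:mix} hold and fix $T>0$. There are $C,a^*>0$ such that the following hold for all $a\in(0,a^*)$, $\varepsilon\in(0,a^4]$ and $u(0)\in\cu$.
\begin{enumerate}
\item For every attack there is a random plan $\mu$ such that
\begin{equation}\label{close}
\E\sup_{\tau\le T}|\zeta(\tau)-\zeta^\mu(\tau)|\le Ca\log(1/a).
\end{equation}
\item For every plan $\mu$ there is an attack for which \eqref{close} holds.
\end{enumerate}
\end{theorem}

Standard averaging does not apply, since an attack need not be stationary, continuous or of finite memory. We instead remove the probes from the measurement on a short window by a change of measure, and expand the likelihood ratio, as in the theory of local asymptotic normality \cite{lecam}. Below, constants do not depend on $a$, $\varepsilon$, $t$, $u(0)$, the attack or the plan.

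Put $M=(6/\beta_0)\log(1/a)$, with $a$ so small that $M>d+1$ and $aM\le1$. Fix $t\ge M$ and let $s=t-M$. For $r\in[s,t]$ set
\begin{gather*}
W(r)=Z(r)-Z(s)-(r-s)Hu(s),\qquad \varphi(r)=H(x(r)-u(s)),\\
L_r=\exp\Big(\int_s^r\varphi^\top dW-\frac12\int_s^r|\varphi|^2dr'\Big).
\end{gather*}
Define $d\tilde{\mathbb P}=L_t^{-1}d\mathbb P$. The two measures agree on $\cf_s$, and $\E_sX=\tilde\E_s[L_tX]$.

Under $\tilde{\mathbb P}$ and given $\cf_s$, Girsanov's theorem makes $W$ a Brownian motion, with $W$, $\eta$ and $(\xi_n)_{n>s}$ independent. The conditional law of $\eta$ is its law given its own past. In particular, $y(t)$ is conditionally independent of $\eta$. Define
\begin{equation}\label{G}
G=\int_s^{t-d}\psi(t-r)\,dW(r)+\Sigma_M^{1/2}\xi'_{\lfloor t\rfloor},\qquad
\Sigma_M=\int_M^\infty\psi\psi^\top dr .
\end{equation}
Since $\lfloor t\rfloor>s$, the conditional $\tilde{\mathbb P}$-law of $G$ is exactly $\mathcal N(0,\Sigma)$. Let $\hat\mu_t\in\mathcal M$ be the conditional $\tilde{\mathbb P}$-law of $(G,y(t))$. It is the image of a fixed law under a map that is measurable in $t$ and in the history, so it is jointly measurable.

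\begin{lemma}\label{lem:window}
Let $X(t)$ be the vector with entries $\nu_i(t)J_i(x(t),y(t))/a$ for $i\in[N]$, followed by $J_i(x(t),y(t))$ for $0\le i\le N$. Then every attack satisfies
\[
\E\big|\E_sX(t)-(F,\bar J)(u(s),\hat\mu_t)\big|\le CaM .
\]
\end{lemma}
\begin{proof}
On $[s,t]$ we have $|u(r)-u(s)|\le C\varepsilon M/a\le Ca^3M$. Hence $\varphi=aH\eta+\co(a^3M)$ and $\tilde\E(L_r-1)^2\le e^{Ca^2M}-1\le Ca^2M$. Since $dL=L\varphi^\top dW$, the It\^o isometry gives
\begin{equation}\label{lr}
L_t=1+a\int_s^t(H\eta)^\top dW+\mathcal R,\qquad (\tilde\E\mathcal R^2)^{1/2}\le Ca^2M .
\end{equation}
Taylor's formula gives
\[
J_i(x(t),y(t))=J_i+a\sum_j\eta_j(t)\nabla_jJ_i+\co(a^2),
\]
where $J_i$ and $\nabla_jJ_i$ without arguments are evaluated at $(u(s),y(t))$.

Let $r_{ij}(r)=\E_s[\nu_i(t)\eta_j(r)]$. Multiply the two expansions and integrate out $\eta$, using conditional independence. Up to an error $\co(aM)$ in $L^1$, the quantity $\E_s[\nu_i(t)J_i(x(t),y(t))/a]$ equals
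\begin{equation}\label{three}
\frac{\E_s\nu_i(t)}{a}\,\tilde\E_sJ_i
+\sum_jr_{ij}(t)\,\tilde\E_s\nabla_jJ_i
+\tilde\E_s\Big[J_i\sum_j\int_s^tr_{ij}(r)H_j^\top dW(r)\Big].
\end{equation}

By Assumption~\ref{as:mix}, $\E|\E_s\nu_i(t)|\le Ca^6$, so the first term is negligible. Moreover,
\begin{equation}\label{cov}
\E\big|r_{ij}(r)-\mathbf 1_{i=j}\,\rho_i(t-r)\big|\le Ce^{-\beta_0M/2}=Ca^3,\qquad s\le r\le t .
\end{equation}
For $r\ge s+M/2$, this is the assumption applied to $\nu_i(t)\eta_j(r)$. For smaller $r$, conditioning on the probes up to time $r$ shows that both terms in \eqref{cov} are $\co(a^3)$ in $L^1$. The terms are bounded, so the mean square of their difference is also $\co(a^3)$.

We may therefore replace $r_{ij}(r)$ by $\mathbf 1_{i=j}\rho_i(t-r)$ in \eqref{three}, at a cost $\co(\sqrt{a^3M})$. The part of the integral over $[t-d,t]$ then contributes zero, because $y(t)$ does not depend on those increments of $W$. The remaining integral differs from $G_i$ by the last term of \eqref{G}, which is $\co(a^6)$ in $L^2$. Since $\rho_i(0)=1$, we obtain $F_i(u(s),\hat\mu_t)$.

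The claim for $\bar J_i$ follows from $J_i(x(t),y(t))=J_i+\co(a)$ and $\tilde\E|L_t-1|\le Ca\sqrt M$. \qedwhite
\end{proof}

\begin{proof}[of Theorem~\ref{thm:limit}]
Let $D(t)=X(t)-\E_{t-M}X(t)$, so that $|D|\le C/a$. For $j\ge1$, the integral of $D$ over $[jM,(j+1)M]$ is $\cf_{(j+1)M}$-measurable and has zero mean given $\cf_{(j-1)M}$. The even blocks and the odd blocks thus form two martingale difference sequences. Doob's inequality gives
\[
\E\sup_{M\le t\le T/\varepsilon}\Big|\varepsilon\int_M^tD\,dr\Big|
\le C\frac{\sqrt{\varepsilon M}}{a}+C\frac{\varepsilon M}{a}\le CaM .
\]
Choose $\hat\mu_t\in\mathcal M$ constant on $[0,M)$, an interval whose contribution is $\co(\varepsilon M/a)$. Using Lemma~\ref{lem:window} and $|u(t)-u(t-M)|\le Ca^3M$, we get
\begin{equation}\label{avg}
\varepsilon\int_0^{\tau/\varepsilon}X\,dt
=\int_0^\tau(F,\bar J)\big(u(\tau'/\varepsilon),\hat\mu_{\tau'/\varepsilon}\big)\,d\tau'+e(\tau),
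\end{equation}
with $\E\sup_{\tau\le T}|e(\tau)|\le CaM$. Take $\mu_\tau=\hat\mu_{\tau/\varepsilon}$. The Lipschitz property of the Skorokhod map and Gronwall's inequality give $\sup|\zeta-\zeta^\mu|\le C\sup|e|$ pathwise. This proves part 1.

For part 2, let $\mu$ be a plan with trajectory $\bar u$. Disintegrating the measure $d\tau\,\mu_\tau$ gives a measurable $\cy$-valued function $f$ such that $(G,f(\tau,G,U))$ has law $\mu_\tau$ for almost every $\tau$. Here $G\sim\mathcal N(0,\Sigma)$, and $U$ is uniform and independent of $G$. The attack plays a constant before time $M$, and afterwards plays
\begin{equation}\label{attack}
\begin{aligned}
y(t)&=f\big(\varepsilon t,\hat G(t),\xi''_{\lfloor t\rfloor}\big),\\
\hat G(t)&=\int_{t-M}^{t-d}\psi(t-r)\big(dZ(r)-H\bar u(\varepsilon t)\,dr\big)+\Sigma_M^{1/2}\xi'_{\lfloor t\rfloor}.
\end{aligned}
\end{equation}
Comparing with \eqref{G}, we have $\hat G(t)=G+\theta$ with the $\cf_s$-measurable shift
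\[
\theta=\Big(\int_d^M\psi\,dr\Big)H\big(u(s)-\bar u(\varepsilon t)\big).
\]
If $\Sigma v=0$, then $v^\top\psi=0$ on $[d,\infty)$. Hence $\theta$ lies in the range of $\Sigma$.

On that subspace $G$ has a Gaussian density $q$. The functions $q(z)$ and $zq(z)$ have integrable gradients, so translating them by $\theta$ changes them by $\co(|\theta|)$ in $L^1$. Consequently, for every measurable $g$ with $|g|\le1$, both $\tilde\E_s g(G+\theta)$ and $\tilde\E_s[Gg(G+\theta)]$ are within $C|\theta|$ of their values at $\theta=0$. It follows that, for almost every $t$ and all $u\in\cu$,
\[
\big|(F,\bar J)(u,\hat\mu_t)-(F,\bar J)(u,\mu_{\varepsilon t})\big|\le C|u(t)-\bar u(\varepsilon t)|+Ca^3M .
\]
Inserting this in \eqref{avg} and applying Gronwall's inequality again proves \eqref{close}. \qedwhite
\end{proof}

\subsection{Intuition Behind Leakage}
The deceiver's action can have a correlation only of order $a$ with a probe. However, the victim divides its measurement by $a$, so a bias of order one remains. This bias is the term $\E[G_iJ_i]$ in \eqref{field}. To create it, the deceiver must make its action fluctuate by an amount of order one, whereas in \cite{source} order $a$ is enough. Formula \eqref{attack} shows that a linear filter followed by a memoryless randomized map is asymptotically as powerful as any attack.

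There is also an economic reading. If $Y=f(G)$, differentiating the Gaussian density gives
\[
F_i(u,\mu)=\frac{\partial}{\partial z_i}\,\E\,J_i\big(z,f(G+\Sigma(z-u))\big)\Big|_{z=u}.
\]
The victims thus learn as if the deceiver saw one Gaussian signal of their actions, with Fisher information $\Sigma$, and had committed to the response $f$. The equation $F_i=0$ is the agent's first-order condition in the moral hazard model \cite{holmstrom}.

Say that a probe has \emph{bandwidth at most $\omega$} if $2(1-\rho(t))\le\omega^2t^2$ for all $t$. This holds when $\eta$ is Lipschitz and $\E\dot\eta^2\le\omega^2\E\eta^2$.

\begin{corollary}\label{cor:design}
Under Assumption~\ref{as:mix}, $\Sigma=0$ if and only if $\rho_i$ vanishes on $[d,\infty)$ for every $i$ with $H_i\ne0$. In that case the limit outcomes are those available to a deceiver who observes nothing. A probe that satisfies Assumption~\ref{as:mix}, has bandwidth at most $\omega$, and has $\rho=0$ on $[d,\infty)$ exists if $\omega d>\pi$, and does not exist if $\omega d<\pi$.
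\end{corollary}
\begin{proof}
The first two claims follow from \eqref{leak} and \eqref{field}.

Let $\omega d>\pi$. Take a stationary renewal process with gaps uniform on $[\pi/\omega,d]$, and fill each gap with one arch of a sine wave, of unit height and independent random sign. Then $\E\dot\eta^2\le\omega^2\E\eta^2$, and values at distance at least $d$ are uncorrelated. The process is regenerative, with bounded and absolutely continuous cycle lengths, and hence exponentially mixing \cite[Ch.~VII]{asmussen}.

The negative claim is Bohman's inequality \cite{bohman}, whose short proof we recall. The case $d=0$ is trivial. If $\rho$ vanishes on $[d,\infty)$, then $1+2\sum_{k=1}^{n-1}\rho(kd/n)\cos k\theta\ge0$ for all $\theta$. Fej\'er's bound on the first coefficient of a nonnegative cosine polynomial \cite{fejer} gives $\rho(d/n)\le\cos\frac{\pi}{n+1}$. Thus $\omega^2d^2\ge2n^2(1-\cos\frac\pi{n+1})$, and the right side tends to $\pi^2$. \qedwhite
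\end{proof}

\subsection{Stability and Profit in the Oligopoly}
Consider \eqref{market} with $\cy=[\underline y,\underline y+w]$ and $\cu=\prod_i[m_i,m_i+P]$, so that $P$ caps the victims' markups $p=\bar u-m$, where $m=(m_1,\dots,m_N)$. Define
\[
\gamma_i=\frac{R_\|}{R_0R_i},\qquad
c_i=\frac{R_\|}{R_i}\sum_{j\ne i}\frac1{R_j},\qquad
b_i(y)=s_i(m,y),
\]
where the sum runs over all other firms, including firm $0$. Let $\cq\in\R^{N\times N}$ have entries $\cq_{ii}=2c_i$ and $\cq_{ij}=-R_\|/(R_iR_j)$. This matrix is symmetric and strictly diagonally dominant, with negative off-diagonal entries. It is therefore positive definite, and $\cq^{-1}$ has nonnegative entries.

\begin{assumption}\label{as:sales}
Victims that all price at marginal cost have positive sales: $b_i(\underline y)>0$ for $i\in[N]$.
\end{assumption}

\begin{lemma}\label{lem:gain}
For $\mu\in\mathcal M$, let $\bar y=\E_\mu Y$ and $\delta=\E_\mu[GY]$. The limit system is the projected equation
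\begin{equation}\label{olig}
K^{-1}\dot p=b(\bar y)-\overline\cq(\delta)p,\qquad
\overline\cq(\delta)=\cq-\diag(\gamma_1\delta_1,\dots,\gamma_N\delta_N),
\end{equation}
and the deceiver's profit rate is $-\bar J_0=(\bar y-m_0)s_0(\bar u,\bar y)-c_0\Var Y$. The possible values of $\delta$ form exactly the ellipsoid
\[
\mathcal E=\big\{\Sigma^{1/2}z:\ |z|\le w/\sqrt{2\pi}\big\}.
\]
\end{lemma}
\begin{proof}
For $i\in[N]$, the cost $J_i$ is affine in $y$ with slope $-\gamma_ip_i$. Hence $\E[G_iJ_i]=-\gamma_i\delta_ip_i$. Also $-\nabla_iJ_i=b_i(y)-[\cq p]_i$, which gives \eqref{olig}. The profit formula holds because $s_0$ is affine in $y$ with slope $-c_0$.

For every $v$,
\[
v^\top\delta=\E[v^\top G\,(Y-\underline y)]\le w\,\E(v^\top G)_+=w\sqrt{v^\top\Sigma v/(2\pi)} .
\]
The right side is the support function of $\mathcal E$, so $\delta\in\mathcal E$. Conversely, write a point of $\mathcal E$ as $\Sigma^{1/2}z$ with $z=\Sigma^{1/2}v$ and $|z|\le w/\sqrt{2\pi}$. It is attained by $Y=\underline y+\sqrt{2\pi}\,|z|\,\mathbf 1\{v^\top G>0\}$. \qedwhite
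\end{proof}

Equation \eqref{olig} is the victims' part of the averaged dynamics in \cite{source}, with one gain for each victim. Those dynamics were derived for a single attack. By Theorem~\ref{thm:limit}, they describe every attack in the present model.

The analogue of the stability-preserving set of \cite{source} is $\Delta=\{\delta:-K\overline\cq(\delta)\text{ is Hurwitz}\}$. Since $K\overline\cq(\delta)$ is similar to $K^{1/2}\overline\cq(\delta)K^{1/2}$, this is the set on which $\overline\cq(\delta)$ is positive definite.

\begin{theorem}\label{thm:stab}
Let Assumption~\ref{as:sales} hold, and consider the limit system \eqref{olig}.
\begin{enumerate}
\item If $\mathcal E\subset\Delta$, then $\limsup_{\tau\to\infty}|p(\tau)|\le C$, where $C$ does not depend on the plan, the initial state or the cap $P$.
\item Otherwise there is a constant plan under which, for every $P$ and every initial state, some markup equals $P$ at arbitrarily late times.
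\end{enumerate}
\end{theorem}
\begin{proof}
Let $\lambda_*$ be the minimum over $\delta\in\mathcal E$ of the smallest eigenvalue of $\overline\cq(\delta)$. Then $\mathcal E\subset\Delta$ exactly when $\lambda_*>0$.

Projection can only decrease the derivative of $\frac12p^\top K^{-1}p$. This derivative is thus at most $\bar b|p|-\lambda_*|p|^2$, where $\bar b=|b(\underline y+w)|$. If $\lambda_*>0$, part 1 follows with $C=(\max_ik_i/\min_ik_i)^{1/2}\,\bar b/\lambda_*$.

If $\lambda_*\le0$, use a constant plan that realizes a minimizing $\delta$. By the Perron--Frobenius theorem, $\lambda_*$ has a nonzero eigenvector $v\ge0$. While no markup is at the cap,
\[
\frac{d}{d\tau}\,v^\top K^{-1}p\ge v^\top b(\underline y)-\lambda_*v^\top p\ge v^\top b(\underline y)>0 .
\]
Since $p$ is bounded, this cannot continue forever. \qedwhite
\end{proof}

We next study the best long-run profit,
\[
V(\Sigma)=\limsup_{T\to\infty}\ \sup_{\mu}\ \frac1T\int_0^T-\bar J_0(\bar u,\mu_\tau)\,d\tau .
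\]
By Theorem~\ref{thm:limit}, the inner supremum is the limit as $a\to0$ of the best expected average profit over all attacks.

If the deceiver holds its price at $y$, the victims' unconstrained equilibrium is $p=\cq^{-1}b(y)$. The resulting profit is quadratic in $y$, with leading coefficient $-\kappa$, where $\kappa=c_0-\gamma^\top\cq^{-1}\gamma$. Now $c_0=\sum_i\gamma_i$ and $[\cq\mathbf 1]_i=c_i+\gamma_i\ge2\gamma_i$, so $\kappa\ge c_0/2>0$. We can therefore write this profit as $V^S-\kappa(y-y^S)^2$, which defines the Stackelberg price $y^S$ and profit $V^S$. Put
\[
p^S=\cq^{-1}b(y^S),\qquad \lambda^S_i=(y^S-m_0)\,\gamma_i\,p_i^S\,[\cq^{-1}\gamma]_i .
\]

\begin{theorem}\label{thm:value}
Let Assumption~\ref{as:sales} hold. Suppose that $y^S$ is interior to $\cy$ and that $b_i(\underline y+w)<P[\cq\mathbf 1]_i$ for all $i\in[N]$. Then
\[
V(\Sigma)=V^S+\frac{(\lambda^S)^\top\Sigma\lambda^S}{4c_0}+\co(\|\Sigma\|^2)\qquad\text{as }\Sigma\to0 ,
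\]
and $V(0)=V^S$. Moreover, $V(\Sigma)>V^S$ for every $\Sigma$ with $\Sigma\lambda^S\ne0$.
\end{theorem}
\begin{proof}
For small $\delta$, the vector field in \eqref{olig} points strictly inward on every face of the box, so the projection is inactive. Define
\begin{gather*}
e=p-\cq^{-1}b(\bar y),\qquad z=p-p^S+(y^S-m_0)\cq^{-1}\gamma,\\
S=\tfrac12z^\top K^{-1}z,\qquad \lambda_i(p)=\gamma_ip_iz_i .
\end{gather*}
Then $\lambda(p^S)=\lambda^S$ and $z=e+(\bar y-m_0)\cq^{-1}\gamma$. By Lemma~\ref{lem:gain},
\begin{align*}
\dot S&=-e^\top\cq e-(\bar y-m_0)\gamma^\top e+\lambda(p)^\top\delta,\\
-\bar J_0&=V^S-\kappa(\bar y-y^S)^2+(\bar y-m_0)\gamma^\top e-c_0\Var Y .
\end{align*}
Adding these gives
\begin{equation}\label{dissip}
-\bar J_0+\dot S=V^S-\big[\kappa(\bar y-y^S)^2+e^\top\cq e\big]+\big[\lambda(p)^\top\delta-c_0\Var Y\big].
\end{equation}
Since $S$ is bounded, $\dot S$ does not contribute to long-run averages.

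\emph{Upper bound.} If $\Sigma$ is small, so is every $\delta\in\mathcal E$. The first bracket is at least $\kappa'|p-p^S|^2$ for some $\kappa'>0$, because $p-p^S=e+(\bar y-y^S)\cq^{-1}\gamma$. The Cauchy--Schwarz inequality gives $(\lambda^\top\delta)^2\le\lambda^\top\Sigma\lambda\,\Var Y$. Hence the second bracket is at most
\[
\frac{\lambda(p)^\top\Sigma\lambda(p)}{4c_0}\le\frac{A}{4c_0}+C\|\Sigma\|\,|p-p^S|,\qquad A:=(\lambda^S)^\top\Sigma\lambda^S .
\]
Maximizing over $|p-p^S|$ bounds \eqref{dissip} by $V^S+A/(4c_0)+\co(\|\Sigma\|^2)$.

\emph{Lower bound.} Use the constant plan $Y=y^S+\mathrm{sat}(\beta G^\top\lambda^S)$, where $\beta>0$ and the saturation is at $\pm r$, with $r$ the distance from $y^S$ to the boundary of $\cy$. Then $\bar y=y^S$ and $\Var Y\le\beta^2A$. Gaussian integration by parts gives $\delta=q\beta\Sigma\lambda^S$, where $q\ge1-\beta^2A/r^2$ is the probability of no saturation.

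For small $\delta$, the state converges to $\overline\cq(\delta)^{-1}b(y^S)=p^S+\co(|\delta|)$. By \eqref{dissip}, the long-run profit is at least
\[
V^S+(q\beta-c_0\beta^2)A-C|\delta|^2 .
\]
The choice $\beta=1/(2c_0)$ proves the expansion. For any fixed $\Sigma$ with $A>0$, a sufficiently small $\beta$ gives more than $V^S$. \qedwhite
\end{proof}

\subsection{Arbitrary Learning Algorithms}
A faster probe leaks less, by \eqref{leak}. But if the action has bounded speed, a fast probe must be small, and is then hard to detect in a noisy cost measurement. We show that no payoff-based algorithm escapes this tradeoff.

Let $N=1$, $H>0$ and $J=J_1$. The victim measures only
\[
dO=J(x,y)\,dt+dB',
\]
where $B'$ is another independent standard Brownian motion. An \emph{algorithm} chooses $x(t)$ as a measurable function of the past of $O$ and a private random seed. It must satisfy $|\dot x|\le\bar v$ for a given $\bar v>0$, and remain in a compact interval $\mathcal X$ whose interior contains $\cu$. Attacks are defined as before. The regret
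\[
\mathrm{Reg}(T)=\max_{z\in\cu}\ \E\int_0^T\big[J(x(t),y(t))-J(z,y(t))\big]dt
\]
is the victim's gain from its best fixed deviation, with the deceiver's actions held fixed as in the definition of a Nash equilibrium.

\begin{theorem}\label{thm:regret}
\begin{enumerate}
\item Suppose that $\partial_x^2J\ge\alpha>0$ on $\mathcal X\times\cy$. An algorithm that knows only $\alpha,\bar v,\cu,\mathcal X$ achieves $\mathrm{Reg}(T)=\co(T^{2/3})$ uniformly over all attacks. If $d>0$, another such algorithm achieves $\co(\sqrt T)$.
\item Let $d=0$, and consider the duopoly \eqref{market} with $\cu=[m_1,m_1+P]$. Suppose that the best reply $x^\circ$ to some interior point $y^\circ$ of $\cy$ is interior to $\cu$. There is $c_*>0$ with the following property. For every large $T$ there are two markets that differ only in the resistance, $R_0^\pm=R_0+\co(T^{-1/6})$, and an attack in each, such that every algorithm has $\mathrm{Reg}(T)\ge c_*T^{2/3}$ in at least one of them.
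\end{enumerate}
\end{theorem}

\begin{proof}[of part 1]
We use one-point gradient descent \cite{flaxman}, with the weights of \cite{lacoste} and the overlapping pulses of minimum-shift keying. Fix $\vartheta\in\{\frac12,\frac23\}$. In epoch $n$, the victim first moves to a point $u_n\in\cu$. In local time $t\in[-h,n+h]$ it then plays $x=u_n+a\eta(t)$, where
\[
h=\frac{n}{\lceil n^{1+\vartheta}\rceil},\qquad
\eta(t)=\sum_{j=0}^{n/h}\chi_j\cos\frac{\pi(t-jh)}{2h}\,\mathbf 1\{|t-jh|\le h\}.
\]
The $\chi_j$ are independent fair signs. The amplitude $a$ is a fixed small multiple of $h$, so that the constraints on $x$ hold. The overlap ensures $\E\eta(t)^2=1$ at every $t\in[0,n]$. The update is
\[
g_n=\frac1{an}\int_0^n\eta\,dO,\qquad
u_{n+1}=\mathrm{proj}_{\cu}\Big(u_n-\frac{4g_n}{\alpha(n+1)}\Big).
\]
Moving and the two end pieces of the probe are allotted a fixed time, so they add $\co(1)$ regret per epoch.

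Let $t\in[jh,(j+1)h)\subset[0,n]$ and $s=(j-1)h$. The two signs that determine $\eta(t)$ have no effect before time $s$. Condition on the full history up to $s$, and compare the true law with the law in which $Z$ has drift $Hu_n$ on $[s,t]$. Under the latter, $y(t)$ is independent of $\eta(t)$. The relative entropy is $\co(a^2h)$, so by Pinsker's inequality the total variation distance is $\co(a\sqrt h)$. Taylor's formula now gives
\begin{gather*}
\Big|\E_s\Big[\frac{\eta(t)}aJ(x(t),y(t))\Big]-\E_s\,\partial_xJ(u_n,y(t))\Big|\le\beta_n,\\
\E_s\big[J(x(t),y(t))-J(u_n,y(t))\big]\le Ch^2,
\end{gather*}
with $\beta_n=C\sqrt h$. If $2h\le d$, independence holds under the true law, and we may take $\beta_n=Ch$.

After subtracting these bounded conditional means, the variables $\eta J/a$ are $\co(1/a)$ and uncorrelated at distances greater than $2h$. The noise $B'$ contributes variance $1/(a^2n)$ to $g_n$. Hence $\E g_n^2\le C(1+1/(nh^2))$.

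Let $f_n(z)$ be the expectation of $\frac1n\int_0^nJ(z,y(t))\,dt$ given the history before the probe starts. It is $\alpha$-strongly convex, and the conditional mean of $g_n$ is within $\beta_n$ of $f_n'(u_n)$. Fix $z\in\cu$ and put $e_n=u_n-z$. Then
\begin{gather*}
\E[f_n(u_n)-f_n(z)]\le\E\Big[g_ne_n-\frac\alpha4e_n^2\Big]+\frac{\beta_n^2}{\alpha},\\
g_ne_n\le\frac{\alpha(n+1)}8(e_n^2-e_{n+1}^2)+\frac{2g_n^2}{\alpha(n+1)} .
\end{gather*}
After multiplication by $n$, the terms $\frac\alpha8[n(n-1)e_n^2-n(n+1)e_{n+1}^2]$ telescope to a nonpositive sum. The last, incomplete epoch costs $\co(\sqrt T)$. Therefore
\[
\mathrm{Reg}(T)\le C\sqrt T+C\sum_{n\le\sqrt{2T}}\big(1+n^{2\vartheta-1}+n^{1-2\vartheta}+n\beta_n^2\big).
\]
For $\vartheta=\frac23$ each summand is $\co(n^{1/3})$. For $\vartheta=\frac12$ and $d>0$ each summand is $\co(1)$. \qedwhite
\end{proof}

\begin{proof}[of part 2]
\emph{The two markets.} Shifting both prices, assume $m_1=0$. The victim's sales are $c(R_0S_d+y-x)$ with $c=1/(R_0+R_1)$, and $2x^\circ=R_0S_d+y^\circ>0$. Fix a small $\kappa>0$. For a small $h>0$, chosen below, put
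\[
\theta=\kappa H\sqrt{2h/\pi},\qquad c_\pm=c\pm\theta,\qquad R_0^\pm=1/c_\pm-R_1 .
\]
Define $y_\pm$ by $c_\pm(R_0^\pm S_d+y_\pm)=(2c\pm\theta)x^\circ$. In market $\pm$, on the block $[nh,(n+1)h)$, the deceiver plays
\[
y=y_\pm+\frac{\kappa\chi_n}{c_\pm},\qquad
\chi_n=\pm\,\mathrm{sign}\big(Z(nh)-Z((n-1)h)-Hx^\circ h\big),
\]
with $\chi_0$ a fair sign. These prices are feasible, because $y_\pm\to y^\circ$ as $h\to0$. With $e=x-x^\circ$, the sales are
\begin{equation}\label{sales}
s_1=c(2x^\circ-x)+(\kappa\chi_n\mp\theta e).
\end{equation}

Let $\mathcal V_t$ be the victim's information at time $t$, and let $n\ge1$. The increment of $B$ on block $n-1$ is independent of $\mathcal V_{nh}$. Hence
\[
q_n^\pm:=\E_\pm[\chi_n\mid\mathcal V_{nh}]=\pm\big(2\Phi(H\sqrt h\,\bar e)-1\big),
\]
where $\Phi$ is the standard normal distribution function and $\bar e$ is the average of $e$ on block $n-1$. The speed limit gives $|\bar e-e(t)|\le2\bar vh$ on block $n$. Thus
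\begin{equation}\label{cancel}
\kappa q_n^\pm=\pm\theta e(t)+\co(h^{3/2}).
\end{equation}
On average, the attack cancels the difference between the markets.

\emph{The markets are hard to distinguish.} On block $n$ we have $dO=(A_\pm-\kappa x\chi_n)\,dt+dB'$, where $A_\pm=-x[c(2x^\circ-x)\mp\theta e]$. Bayes' formula gives
\begin{gather*}
\hat\chi_\pm(t):=\E_\pm[\chi_n\mid\mathcal V_t]=\tanh\big(\mathrm{artanh}\,q_n^\pm+\Lambda_\pm(t)\big),\\
\Lambda_\pm(t)=-\kappa\int_{nh}^tx\,(dO-A_\pm\,dr).
\end{gather*}
In either market, $\Lambda_\pm=\co(\sqrt h)$ in $L^6$, and $|\Lambda_+-\Lambda_-|\le Ch\theta=\co(h^{3/2})$. Since $|\tanh z-z|\le|z|^3$, we get $\hat\chi_\pm=q_n^\pm+\Lambda_\pm+\co(h^{3/2})$ in $L^2$.

By \eqref{cancel}, the filtered drifts $\hat J_\pm=A_\pm-\kappa x\hat\chi_\pm$ therefore differ by $\co(h^{3/2})$ in $L^2$. On block $0$, where $q_0^\pm=0$, they differ by $\co(\sqrt h)$. By the innovation theorem and Girsanov's formula \cite[Ch.~7]{liptser}, the relative entropy between the two laws on $\mathcal V_T$ is
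\[
\frac12\,\E_+\int_0^T(\hat J_+-\hat J_-)^2dt\le C(Th^3+h^2).
\]
The constant does not depend on the algorithm. Take $h$ to be a sufficiently small fixed multiple of $T^{-1/3}$. The two laws are then within $1/2$ in total variation.

\emph{The regret.} For fixed $z$,
\[
J(x,y)-J(z,y)=(z-x)\big(s_1(x,y)-c_\pm z\big).
\]
On blocks $n\ge1$, the last term of \eqref{sales} contributes $\co(h^{3/2})$ to the expectation of this expression. This follows from \eqref{cancel} and from
\[
\E_\pm[(z-x(t))(\chi_n-q_n^\pm)]=\E_\pm[(x(nh)-x(t))(\hat\chi_\pm(t)-q_n^\pm)]=\co(h\cdot\sqrt h).
\]
Choose $z_\pm=2cx^\circ/(2c\pm\theta)$, which lies in $\cu$ for large $T$. Then $c(2x^\circ-x)-c_\pm z_\pm=c(z_\pm-x)$, so
\[
\mathrm{Reg}_\pm(T)\ge c\int_0^T\E_\pm(x(t)-z_\pm)^2dt-C(Th^{3/2}+h).
\]
We have $(x-z_+)^2+(x-z_-)^2\ge\frac12(z_+-z_-)^2$ for every $x$, and the two laws of $x(t)$ have common mass at least $1/2$. Hence
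\[
\mathrm{Reg}_+(T)+\mathrm{Reg}_-(T)\ge\frac c4\,T(z_+-z_-)^2-C(Th^{3/2}+h).
\]
Since $(z_+-z_-)^2$ is of order $h$, the first term is of order $T^{2/3}$, while the error is $\co(\sqrt T)$. \qedwhite
\end{proof}

\section{Numerical Results}
The figures below are evaluations of the formulas above, not simulations. Consider $n=N+1$ identical firms with resistance $R$. The deceiver sees only its own sales, in noise of standard deviation $\sigma$. The victims use independent probes with a common autocorrelation $\rho$, and we write $\ell=\int_d^\infty\rho^2\,dr$. Then
\[
\Sigma=\frac{\ell}{(nR\sigma)^2}\mathbf 1\mathbf 1^\top,\qquad
\mathcal E=\Big\{t\mathbf 1:\ |t|\le\frac{w}{nR\sigma}\sqrt{\frac{\ell}{2\pi}}\Big\}.
\]
Although the probes are independent, $\Sigma$ has rank at most one, so a single filter deceives all victims at once. The smallest eigenvalue of $\overline\cq(t\mathbf 1)$ is $(1-t/n)/R$. By Theorem~\ref{thm:stab}, runaway is impossible exactly when
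\[
w\sqrt{\ell/(2\pi)}<n^2R\sigma .
\]

Now take $n=3$, $R=1$, $S_d=24$, zero marginal costs, $\cy=[0,30]$ and $P>18$. The Nash price is $12$, with profit $96$. The Stackelberg solution has $y^S=15$, $p_i^S=13$ and $V^S=100$. With $c_0=2/3$ and $\lambda_i^S=65/3$, Theorem~\ref{thm:value} gives
\[
V=100+\frac{4225}{54}\,\frac{\ell}{\sigma^2}+\co\Big(\frac{\ell^2}{\sigma^4}\Big).
\]
Runaway becomes possible at $\ell/\sigma^2=0.18\pi\approx0.565$.

For random telegraph probes with $\rho(r)=e^{-r}$ and $\sigma=0.5$, we have $\ell/\sigma^2=2e^{-2d}$. The deceiver can then reach any cap for delays up to about $0.63$, and it beats the Stackelberg profit at every finite delay. For any $d>0$, the probes of Corollary~\ref{cor:design} hold its limiting profit to exactly $100$.

\section{Conclusion}
For extremum seeking with small mixing probes and slow adaptation, one leakage matrix determines everything that a noisy, delayed eavesdropper can achieve. In the oligopoly, this matrix fixes the available deceptive gains, the threshold for price runaway, and the first-order profit from deception. For a single speed-limited victim with noisy payoff feedback, undelayed eavesdropping forces worst-case regret of order $T^{2/3}$, whatever algorithm is used, and this order is attainable for strongly convex costs.

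Our long-run statements take the amplitude to zero before the horizon grows, and we have not shown that these limits commute. Other open cases are deceivers that compete with one another, and measurements whose sensitivity depends on the deceiver's own action.

\end{document}
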